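# The Memory Needed to Unlearn Faster Than Retraining: A Query-Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine unlearning is useful only when it costs less than retraining. Existing methods revisit the training data or keep a statistic as large as the Hessian, and existing lower bounds treat these two resources separately. In this paper, we determine the tradeoff between them for overparameterized least squares with Gaussian features. With $n$ samples, $d\ge n$ features and $S$ stored bits, removing one sample to accuracy $\varepsilon\le1/\mathrm{poly}(n)$ takes on the order of
$$\min\Big\{n,\ \frac{\log(1/\varepsilon)}{\log(d/n)+\sqrt{S+1}/n+S/n^2}\Big\}$$
products with the data matrix. The lower bound holds for every stored statistic and every randomized adaptive algorithm. A masking algorithm attains it up to constants when $d\ge2n$, and with an $O(\log n)$ factor more memory otherwise. In particular, for $d\ge2n$, even $n^2$ stored bits save only a constant factor over retraining. We also prove lower bounds for constant accuracy on worst-case data and for certified unlearning with an arbitrary learner.

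## 1 Introduction

Machine unlearning asks for the model that training would have produced had a given sample been absent. Retraining always gives this model, so the purpose of an unlearning method is to be cheaper. One family of methods keeps the trained model and runs further gradient steps (Neel et al., 2021). Another prepares for deletions by storing a Hessian or a hat matrix (Sekhari et al., 2021; Izzo et al., 2021). The first pays for repeated access to the data, and the second pays for quadratic storage. Between them lie diagonal, low-rank and sketched curvature estimates, and any other summary that a learner might keep.

Known lower bounds do not cover this middle ground. Those on time assume that only the model is stored (Van Waerebeke et al., 2025). Those on memory assume that the remaining data cannot be accessed (Cherapanamjeri et al., 2025; Radić et al., 2026). To our knowledge, the following question has remained open even for least squares:

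*How much must a learner store for unlearning to be faster than retraining?*

Our starting point is the projection analysis of Ding et al. (2025). They show that fine-tuning cannot change the part of a model outside the span of the fine-tuning data. They remove that part with a mask defined by the remaining data, so that shared features survive. In their block model the mask acts on known coordinates. For general features it acts on a direction that must be computed, and we determine the cost of computing it. Table 1 summarizes the answer.

**Table 1:** Optimal number of queries per deletion for Gaussian features and $\varepsilon\le n^{-C}$. Entries are capped at $n$ and hold up to additive and multiplicative constants. Rows marked † are tight up to a factor $O(\log n)$.

| Features | Stored bits | Queries | Faster than retraining? |
|---|---|---|---|
| $d\ge2n$ | $S\le n^2\log(d/n)$ | $\log(1/\varepsilon)/\log(d/n)$ | No |
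| $d\ge2n$ | $S\gg n^2\log(d/n)$ | $n^2\log(1/\varepsilon)/S$ | Yes |
| $d<2n$ | $S\le(d-n+1)^2$ | $n\log(1/\varepsilon)/(d-n+1)$ | No |
| $d<2n$ | $(d-n+1)^2\ll S\le n^2$ | $n\log(1/\varepsilon)/\sqrt S$ † | Yes |
| $d<2n$ | $S\gg n^2$ | $n^2\log(1/\varepsilon)/S$ † | Yes |

We make three contributions.

- **A Memory–Query Lower Bound.** **1)** For Gaussian features, we prove the lower bounds of Table 1 against algorithms that have the exact trained model, the forgetting sample, and any $S$ bits about the data. **2)** For worst-case data with condition number $\kappa$, we show that fewer than $n^2/\kappa$ bits save only a constant factor, even at constant accuracy (Section 3).
- **Anchored Masking.** We match the Gaussian bound by setting aside a few samples and storing the Gram matrix of their components that fine-tuning on the other samples cannot reach (Section 4).
- **Consequences.** The lower bound extends to certified unlearning with any accurate learner. It also limits every preconditioner described by few bits (Section 5).

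### 1.1 Related Work

**Machine Unlearning Methods.** Newton-type updates are analyzed by Guo et al. (2020), Sekhari et al. (2021), and Doikov and Koloskova (2026). For interpolating models, Ding et al. (2025) and Block et al. (2025) describe unlearning through projections. These works give no lower bound against algorithms with stored statistics.

**Machine Unlearning Theory.** Van Waerebeke et al. (2025) prove lower bounds on unlearning time in a stochastic-gradient model. Their algorithms start with empty memory and cannot access the forgetting data, and they note that such access might permit faster methods. Ghazi et al. (2023), Cherapanamjeri et al. (2025), and Radić et al. (2026) study storage when the remaining data are unavailable. Our model allows storage and access to both parts of the data.

**Matrix-Vector Complexity.** Without stored information, Braverman et al. (2020) prove near-optimal lower bounds for linear regression. Dereziński et al. (2026a) obtain the sharp bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ in sufficiently large dimension, and ask about smaller dimensions. Shamir (2026) needs dimension quadratic in the number of queries. Dereziński et al. (2026b) prove an $\Omega(n)$ bound for square Gaussian systems. Wu et al. (2026) treat successive tasks on one rectangular Wishart matrix, with a block rescaling similar to that in Appendix B.5. They charge preprocessing for its queries, whereas our preprocessing sees the whole matrix.

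We borrow several techniques. The unobserved block of a Gaussian matrix stays Gaussian under adaptive queries, as in Braverman et al. (2020) and Dereziński et al. (2026b). The way we expose that block follows Gaussian bidiagonalization (Silverstein, 1985). Determinants serve as potentials in Simchowitz et al. (2018). Removing advice by solving many instances together is standard in complexity theory (Aaronson, 2005; Chung et al., 2020). Our algorithm is a quantized form of Schur-complement substructuring (Saad, 2003). The main new ingredient is Lemma B.1, which controls moments of order up to $n/8$ through $\Omega(n)$ adaptive queries.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $P_M$ for the orthogonal projection onto a subspace $M$, or onto the span of a matrix or vector $M$. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote small and large positive absolute constants. Throughout,
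$$g=d-n,\qquad \lambda=\frac d{g+1}\in[1,n].$$

## 2 Unlearning with Stored Statistics in Linear Models

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ have full column rank, and let $y=X^\top w_*$. A request $i$ asks to forget $(x_i,y_i)$. The remaining data are denoted by $(X_r,y_r)$.

**Learning Procedure.** Minimum-norm interpolation gives the original model $w_o=P_Xw_*$. Retraining gives the golden model $w_g=P_{X_r}w_*$. Define the *mask direction*
$$m_i=X(X^\top X)^{-1}e_i .$$
It lies in the span of $X$ and satisfies $X^\top m_i=e_i$. It is therefore parallel to the part of $x_i$ that does not overlap with the remaining data. Hence $P_X=P_{X_r}+P_{m_i}$, and
$$w_g=(I-P_{m_i})\,w_o. \tag{1}$$
This is a coordinate-free version of the retention-based mask of Ding et al. (2025).

**Unlearning Procedure.** An *$(S,T)$-scheme* has two phases.

1. During training, it sees all the data and stores a string of $S$ bits.
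2. On request $i$, it receives this string and the exact values of $w_o$, $y$ and $x_i$. It makes at most $T$ adaptive *queries*, each returning $Xu$ or $X^\top v$ for a vector of its choice. It then outputs a model $w$.

The phases may share unlimited randomness and perform arbitrary measurable computations on real numbers. A gradient or Hessian-vector product of the squared loss, on any subset of the samples, costs two queries. The model thus includes fine-tuning, gradient ascent, gradient-based saliency masks, and iterative influence-function methods.

**Evaluation.** We call the output $w$

- *$\varepsilon$-accurate* if $\|w-w_g\|\le\varepsilon\|w_o\|$;
- *$\varepsilon$-forgetting* if $x_i^\top w\ne y_i$ and $\|X_r^\top w-y_r\|\le\varepsilon\,|x_i^\top w-y_i|$.

The second criterion does not refer to the golden model. It only asks that the loss on the forgetting sample dominate the total remaining loss. Our bounds are expressed through
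$$\rho(S)=\log\frac dn+\frac{\sqrt{S+1}}n+\frac S{n^2},\qquad \Psi(S)=\min\Big\{n,\frac{\log(1/\varepsilon)}{\rho(S)}\Big\}.$$

## 3 Small Memory Fails to Speed Up Unlearning

We first consider random data, where we can match the lower bound across all memory sizes. We then turn to worst-case data.

### 3.1 Gaussian Features

**Assumption 3.1.** The entries of $X\in\mathbb R^{d\times n}$ are independent standard Gaussians, and $d\ge n\ge C$.

Under this assumption, retraining from scratch gives an $\varepsilon$-accurate model with $O(1+\Psi(0))$ queries (Appendix B.6).

**Theorem 3.2.** *Under Assumption 3.1, let $\varepsilon\le n^{-C}$ and $w_*=X\mathbf 1$. Suppose that for each $i$, an $(S,T)$-scheme outputs an $\varepsilon$-accurate or $\varepsilon$-forgetting model with probability at least $1/10$. Then*
$$T+4\ge c\,\Psi(S).$$

Theorem 3.2 has two consequences. 1) For $d\ge2n$, no statistic of $O(n^2)$ bits improves on retraining by more than a constant factor. 2) Near the interpolation threshold, $T$ queries require $\Omega(n^2\log^2(1/\varepsilon)/T^2)$ bits whenever $T$ lies between $C\log(1/\varepsilon)$ and $c\,\Psi(0)$.

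To see where $\rho$ comes from, write $X=[F,Y]$, where $F$ holds $\ell\approx n/(8T)$ samples. Run the scheme on all $\ell$ of these requests. We maintain a matrix $H=F+YZ$ that differs from $F$ only within the span of the other samples and is orthogonal to every queried and output direction. Successful unlearning produces vectors $v$ with $F^\top v\approx e_i$ and $Y^\top v\approx0$. Since $H^\top v=0$, this forces $Z$, and hence $H$, to be large.

However, one query increases $\log\det(H^\top H)$ by only $O(\log(d/n)+1/n)$ on average, with fluctuations of order $n^{-1/2}$. Choosing the best of $2^S$ stored strings adds $O(\sqrt S+S/n)$ over about $n$ queries. Per query, these gains sum to $O(\rho(S))$. The proof occupies Appendices B.2–B.4.

### 3.2 Arbitrary Features

One might hope that a much cruder standard of forgetting is cheap. On worst-case data it is not.

**Assumption 3.3.** The matrix $X\in\mathbb R^{2n\times n}$ satisfies $I\preceq X^\top X\preceq\kappa I$.

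**Theorem 3.4.** *Let $\kappa\ge C$, $S+1\le cn^2$ and $\varepsilon\le1/2$. Suppose that an $(S,T)$-scheme outputs an $\varepsilon$-forgetting model with probability at least $1/10$, for every $X$ satisfying Assumption 3.3, every $w_*$ and every $i$. Then*
$$T+4\ge c\min\{n,\ M\log(1/\varepsilon)\},\qquad M=\min\Big\{\sqrt\kappa,\frac n{\sqrt{S+1}}\Big\}.$$

For $S+1\le n^2/\kappa$, this is tight. With no memory, one least-squares solve finds $v$ with $\|X^\top v-e_i\|\le\varepsilon/2$ in $O(\min\{n,\sqrt\kappa\log(1/\varepsilon)\})$ queries, and $w_o-v$ is then $\varepsilon$-forgetting. At $\varepsilon=1/2$, the theorem says that merely making the forgetting loss four times the total remaining loss takes $\Omega(\sqrt\kappa)$ queries. See Appendix B.5 for the proof.

## 4 Storing What Fine-Tuning Cannot Reach Attains the Bound

By (1), it suffices to approximate $m_i$, the minimum-norm solution of $X^\top v=e_i$. Split the samples as $X=[X_A,X_B]$, where $X_B$ consists of $k$ fixed *anchors*. Fine-tuning on $X_A$ alone converges faster than on $X$, because the gap between features and samples grows from $g$ to $g+k$.

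Within the span of $X$, what this fine-tuning cannot reach is the span of
$$Q=(I-P_{X_A})X_B .$$
Storing $Q$ would take $kd$ numbers. We instead store a quantized copy $W$ of the $k\times k$ matrix $(Q^\top Q)^{-1}$, and let fine-tuning regenerate the directions.

**Anchored Masking.** Start from $v=0$ and repeat the following round.

1. Fine-tune $v$ on $X_A$, toward the targets $(e_i)_A$.
2. Set $v\leftarrow v+X_BW\big((e_i)_B-X_B^\top v\big)$.
3. Fine-tune $v$ on $X_A$ again.

At the end, output $w=(I-P_v)w_o$. If this would take more than $n$ queries, read all the samples instead.

**Theorem 4.1.** *Under Assumption 3.1, let $S\ge0$, $\varepsilon\le1/n$ and $L=\log(2\lambda)$. There is a deterministic $(S,T)$-scheme with*
$$T\le C\big(1+\Psi(S/L)\big)$$
*that, with probability at least $0.98$ over $X$, is $\varepsilon$-accurate for all $w_*$ and all $i$.*

Together, Theorems 3.2 and 4.1 give Table 1. **1) The bounds agree up to constants whenever $d\ge2n$ or $S\le(g+1)^2$.** In the first case $L=\Theta(1)$. In the second, for $d<2n$, we have $\rho(S)=O(\rho(0))$. **2) In all other cases, the memory is optimal up to a factor $O(\log n)$.** For example, when $d=n$, retraining takes $\Theta(n)$ queries. Storing $n$ bits reduces the optimal cost to $\widetilde\Theta(\sqrt n)$ at inverse-polynomial accuracy. The proof appears in Appendix B.6.

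## 5 Rethinking Certified Unlearning and Preconditioning

Certified unlearning lets the designer change the learner, for instance by adding noise. This freedom does not remove the lower bound as long as the learner fits the data.

**Corollary 5.1.** *Under Assumption 3.1, let $\varepsilon\le n^{-C}$, and let the labels be independent uniform signs. Let $\mathcal A$ be any randomized learner whose state, including its model, has $S$ bits. Suppose that on $n$ and on $n-1$ samples, its training residual has norm at most $\varepsilon$ with probability at least $0.99$. An unlearner receives the state, $y$ and $x_i$, makes $T$ queries, and outputs $w$. If*
$$\Pr[\mathcal A(X_r,y_r)\in\mathcal E]\le e\cdot\Pr[w\in\mathcal E]+0.01$$
*for every dataset, request $i$ and measurable set of models $\mathcal E$, then $T+4\ge c\,\Psi(S)$.*

The same argument applies to the linear systems behind Newton updates.

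**Corollary 5.2.** *Let $\kappa,S,\varepsilon,M$ be as in Theorem 3.4. Suppose an algorithm stores $S$ bits about an $n\times n$ matrix $I\preceq K\preceq\kappa I$. Given $b$, it makes $T$ products with $K$ and finds $u$ with $\|Ku-b\|\le\varepsilon\|b\|$, with probability at least $1/10$ for every $K$ and $b$. Then $T+1\ge c\min\{n,M\log(1/\varepsilon)\}$.*

Thus conjugate gradient remains optimal against every preconditioner described by at most $n^2/\kappa-1$ bits. Even at $S=0$, the corollary removes the dimension restrictions in the positive definite bounds of Dereziński et al. (2026a) and Shamir (2026), although it does not recover the explicit constant of the former. Both corollaries are proved in Appendix B.7.

## 6 Conclusion

In overparameterized least squares, unlearning amounts to finding the part of a sample that does not overlap with the remaining data. For Gaussian features, we determined how stored information reduces the cost of this task, up to a logarithmic factor in memory. When $d\ge2n$, beating retraining by more than a constant factor requires more than $O(n^2)$ bits. Near the interpolation threshold smaller memory helps, and a Gram matrix of anchor samples is a near-optimal statistic to store.

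## A Discussion

Two gaps remain. For Gaussian features near the interpolation threshold, our bounds differ by the factor $L$ in memory. For worst-case data with large $\kappa$ and $S\gg n^2/\kappa$, we have no upper bound matching Theorem 3.4.

We count matrix-vector queries in exact arithmetic, so the lower bounds do not bound the running time of algorithms that read individual entries of $X$. Theorem 3.2 uses a particular teacher, and hence applies to every scheme that must work for all teachers. Corollary 5.1 uses labels independent of the features. Finally, Theorem 4.1 treats one deletion and does not refresh or sanitize the stored statistic.

## B Proofs

### B.1 Useful Properties

**Property 1 (Singular values).** Let $\Gamma$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $c_0=(200e)^{-2}$. Each of the following statements fails with probability at most $1/200$:

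1. $\sigma_{\min}(\Gamma)^2\ge c_0(a-b+1)^2/a$;
2. all singular values of $\Gamma$ lie in $[\sqrt a-5\sqrt b,\ \sqrt a+5\sqrt b]$.

*Proof.* For $0<s\le1$, we have $\Pr[\sigma_{\min}\le s(a-b+1)/(e\sqrt a)]\le s$. This follows from Halko et al. (2011, Proposition A.3) for $b\ge2$, and from the chi-square Chernoff bound for $b=1$. The singular values lie within $\sqrt b+s$ of $\sqrt a$ except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $s=1/200$ and $s=4\sqrt b$, respectively. ∎

Consequently, under Assumption 3.1, with probability at least $0.99$ the singular values of $X$ lie in a known interval whose endpoints have ratio
$$R=6\lambda/\sqrt{c_0}. \tag{2}$$

**Property 2 (Moments).** Let $\theta\ge1$ be an integer and $\gamma\sim N(0,I_k)$.

1. $\mathbb E\|a+s\gamma\|^{2\theta}\le(\|a\|^2+s^2(k+2\theta))^\theta$ for all $a\in\mathbb R^k$ and $s\in\mathbb R$.
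2. $\mathbb E\|\gamma\|^{-2\theta}\le(k-2\theta)^{-\theta}$ if $k>2\theta$.
3. For a $k\times\ell$ standard Gaussian $\Gamma$ with $k\ge\ell$, $\ (k-\ell)^{\ell\theta}\le\mathbb E\det(\Gamma^\top\Gamma)^\theta\le(k+\theta)^{\ell\theta}$.
4. If $O\in\mathbb R^{k\times\ell}$ has orthonormal columns, $k>\ell$, and $\Pi$ is a uniformly random projection of rank $m\ge\ell$, then $\mathbb E\det(O^\top\Pi O)^\theta\le\big(\frac{m+\theta}{k-\ell}\big)^{\ell\theta}$.

*Proof.* For item 1, scale to $s=1$. Put $U=\|a+\gamma\|^2$, $u_j=\mathbb EU^j$ and $b_j=\mathbb E[\langle a,a+\gamma\rangle U^j]$. Gaussian integration by parts gives
$$u_{j+1}=b_j+(k+2j)u_j,\qquad b_j=\|a\|^2u_j+2j\,b_{j-1},$$
with $b_{-1}=0$. The first identity implies $b_{j-1}\le u_j$. Hence $u_{j+1}\le(\|a\|^2+k+4j)u_j$. Multiply over $j<\theta$ and apply the AM–GM inequality.

Item 2 follows from $\mathbb E\|\gamma\|^{-2\theta}=\prod_{j=1}^\theta(k-2j)^{-1}$.

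For item 3, Gram–Schmidt writes the determinant as a product of independent chi-square variables with $k,\dots,k-\ell+1$ degrees of freedom. Their moments satisfy $\mathbb E(\chi_m^2)^\theta=\prod_{j<\theta}(m+2j)\in[m^\theta,(m+\theta)^\theta]$.

For item 4, rotation invariance lets us fix $\Pi$ and take $O=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, which is independent of $\Gamma^\top\Gamma$. Then $\det(\Gamma^\top\Pi\Gamma)=\det(O^\top\Pi O)\det(\Gamma^\top\Gamma)$. Take $\theta$-th moments and use item 3. ∎

**Property 3 (Fine-tuning).** Suppose the singular values of $X_A$ lie in a known positive interval with endpoint ratio $R_A$. Let $h=m_i-v$ be the error of a known vector $v$, and let $0<\delta<1$. With $O(R_A\log(2/\delta))$ queries, one can add a vector in the span of $X_A$ to $v$ so that the new error $h'$ satisfies
$$(I-P_{X_A})h'=(I-P_{X_A})h,\qquad\|P_{X_A}h'\|\le\delta\|P_{X_A}h\|.$$

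*Proof.* A rescaled Chebyshev polynomial $p$ of degree $O(R_A\log(2/\delta))$ has $p(0)=1$ and $|p|\le\delta$ on the spectrum of $X_A^\top X_A$. Write $p(x)=1-xf(x)$. Add $X_Af(X_A^\top X_A)X_A^\top h$ to $v$, which is computable because $X_A^\top h=(e_i)_A-X_A^\top v$. Then $h'=p(X_AX_A^\top)h$. ∎

### B.2 A Determinant That Grows Slowly

In this subsection and the next, $G=[F,Y]\in\mathbb R^{d\times n}$ is standard Gaussian, and $F$ consists of its first $\ell\ge1$ columns. Fix an integer $1\le\theta\le n/8$, and set
$$\beta=1+\frac{4g+16\theta}n .$$

**Lemma B.1.** *Suppose a deterministic algorithm makes at most $q$ adaptive queries to $G$, where $\ell+2q\le n/2$. There is a random matrix $H=F+YZ$ such that $H^\top v=0$ whenever $G^\top v$ was queried, and*
$$\mathbb E\det(H^\top H)^\theta\le\big(3(g+\ell+\theta)\big)^{\ell\theta}\beta^{2q\theta}.$$

*Proof.* Reveal $F$ at the start. Each query is then answered by one product with $Y$ or $Y^\top$. We reveal $Y$ in a sequence of moves, using at most two moves per query.

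**Step 1: The state.** After $t$ moves we hold a subspace $\mathcal U\subseteq\mathbb R^{n-\ell}$, mutually orthogonal subspaces $\mathcal V,\mathcal N\subseteq\mathbb R^d$, and a matrix $H_t$. Write $\mathcal K=\mathcal V\oplus\mathcal N$. We maintain three invariants.

- (I1) $\dim\mathcal U=\dim\mathcal K=t$, $\ Y^\top\mathcal V\subseteq\mathcal U$, and $\mathcal N\subseteq Y\mathcal U$.
- (I2) The revealed history determines the state and $YP_{\mathcal U}$. Conditionally on this history, $YP_{\mathcal U^\perp}$ is a standard Gaussian map from $\mathcal U^\perp$ to $\mathcal V^\perp$.
- (I3) The columns of $H_t-F$ lie in $Y\mathcal U$, and those of $H_t$ lie in $\mathcal K^\perp$.

Initially all subspaces are zero and $H_0=F$. By (I1) and (I2), the history determines $Yu$ for $u\in\mathcal U$ and $Y^\top v$ for $v\in\mathcal V$. By (I3), $H_t$ has full column rank almost surely. Put
$$N=\dim\mathcal U^\perp=n-\ell-t\ge n/2 .$$

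To *open* a known unit vector $v\perp\mathcal V$, first reveal $P_{\mathcal U^\perp}Y^\top v=\chi u$, where $\chi>0$ and $\|u\|=1$. Then reveal $Yu$. By (I2),
$$\chi^2\sim\chi^2_N,\qquad Yu=\chi v+\gamma_0,$$
where $\gamma_0$ is standard Gaussian in $(\mathcal V+\mathbb Rv)^\perp$ and independent of $(\chi,u)$. Add $u$ to $\mathcal U$ and $v$ to $\mathcal V$. The new $\mathcal U$ contains $Y^\top v$. Orthogonal blocks of a Gaussian matrix are independent, so (I2) is preserved.

**Step 2: The moves.** In each move, $\mathcal K$ denotes its value before the move.

*(a) A unit vector $v\perp\mathcal K$.* Open $v$ and leave $\mathcal N$ unchanged. Let $\gamma=(I-P_{\mathcal N})\gamma_0$, which is standard Gaussian in $(\mathcal K+\mathbb Rv)^\perp$. Since $\mathcal N\subseteq Y\mathcal U$, the vector $\chi v+\gamma$ lies in the new $Y\mathcal U$. Set
$$H_{t+1}=H_t-(v+\gamma/\chi)\,v^\top H_t .$$
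Its columns are orthogonal to $\mathcal K$ and to $v$, so the invariants hold.

*(b) A unit vector $v\in\mathcal N$.* Open $v$, and let $\gamma=P_{\mathcal K^\perp}Yu$. This vector is nonzero almost surely. It equals $Yu-P_{\mathcal N}Yu$, so it lies in the new $Y\mathcal U$. Replace $\mathcal N$ by $(\mathcal N\cap v^\perp)+\mathbb R\gamma$, and set $H_{t+1}=(I-P_\gamma)H_t$.

*(c) A unit vector $u\perp\mathcal U$.* Reveal $Yu$, add $u$ to $\mathcal U$, and let $\gamma=P_{\mathcal K^\perp}Yu$. As in (b), $\gamma$ is nonzero and lies in the new $Y\mathcal U$. Add $\gamma$ to $\mathcal N$, and set $H_{t+1}=(I-P_\gamma)H_t$.

In (b) and (c), $\mathcal K$ grows by $\mathbb R\gamma$, the invariants hold, and $\det(H_t^\top H_t)$ does not increase.

To answer a query $Yu$, apply (c) to its normalized component in $\mathcal U^\perp$. To answer $Y^\top v$, split $v$ into its components in $\mathcal V$, $\mathcal N$ and $\mathcal K^\perp$. Apply (a) to the last component and then (b) to the second, after normalization. This is valid because (a) leaves $\mathcal N$ unchanged. Zero components are skipped. Afterwards, the queried vector lies in $\mathcal U$ or $\mathcal V$, respectively.

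**Step 3: The cost of move (a).** Condition on the history before the move. Choose an orthonormal basis $o_1,\dots,o_\ell$ of the span of $H_t$ such that $o_2,\dots,o_\ell\perp v$, and put $s=\langle o_1,v\rangle$. The update fixes $o_2,\dots,o_\ell$ and maps $o_1$ to $(o_1-sv)-s\gamma/\chi$.

Let $\mathcal W$ be the orthogonal complement of $\mathcal K+\operatorname{span}(v,o_2,\dots,o_\ell)$. It has dimension $d-t-\ell=N+g$ and contains $o_1-sv$, whose squared norm is $1-s^2$. The base-times-height formula for Gram determinants gives
$$\Delta:=\frac{\det(H_{t+1}^\top H_{t+1})}{\det(H_t^\top H_t)}=\Big\|(o_1-sv)-\frac s\chi P_{\mathcal W}\gamma\Big\|^2 .$$
Apply Property 2.1 conditionally on $\chi$, then Minkowski's inequality and Property 2.2:
$$(\mathbb E\Delta^\theta)^{1/\theta}\le1-s^2+s^2\,\frac{N+g+2\theta}{N-2\theta}\le1+\frac{g+4\theta}{N-2\theta}\le\beta .$$
The last step uses $N-2\theta\ge n/4$.

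Thus $\beta^{-t\theta}\det(H_t^\top H_t)^\theta$ is a nonnegative supermartingale. The number of moves $t_*$ is a stopping time bounded by $2q$. By optional stopping and Property 2.3,
$$\mathbb E\det(H_{t_*}^\top H_{t_*})^\theta\le(d+\theta)^{\ell\theta}\beta^{2q\theta}. \tag{3}$$

**Step 4: Removing the remaining overlap.** Condition on the final history. By (I2), $\mathcal R=P_{\mathcal K^\perp}Y\mathcal U^\perp$ is a uniformly random $N$-dimensional subspace of $\mathcal K^\perp$. It lies in the span of $Y$, because $\mathcal N$ does and $Y\mathcal U^\perp\perp\mathcal V$.

Set $H=(I-P_{\mathcal R})H_{t_*}$. This matrix has the form $F+YZ$, and its columns are orthogonal to $\mathcal V$. The complement of $\mathcal R$ in $\mathcal K^\perp$ has dimension $g+\ell$, and $\dim\mathcal K^\perp-\ell=N+g\ge d/2$. By Property 2.4, the projection multiplies the bound (3) by at most $(2(g+\ell+\theta)/d)^{\ell\theta}$. Since $2(d+\theta)/d\le3$, the lemma follows. ∎

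### B.3 Allowing Stored Bits

**Lemma B.2.** *Let $\tau\ge1$ be an integer with $8\ell\tau\le n$. A randomized procedure receives $S$ bits depending on $G$, followed by an index $i\le\ell$. It makes at most $\tau-1$ queries and outputs $v_i$. Call $i$ good if some scalar multiple $v$ of $v_i$ satisfies*
$$\|F^\top v-e_i\|\le\tfrac12,\qquad\|Y^\top v\|\le\xi .$$
*If each $i\le\ell$ is good with probability at least $1/20$, then for an absolute constant $C_1$,*
$$\log\frac1{\xi\sqrt\lambda}\le C_1\Big(1+\log\frac{g+\ell+\theta}{g+1}+\tau\log\beta+\frac{S+1}{\theta\ell}\Big). \tag{4}$$

*Proof.* Run all $\ell$ requests from the same stored string, and let $J$ be the set of good indices. By averaging, fix all randomness other than $G$ so that $\mathbb E|J|\ge\ell/20$. Then $|J|\ge\ell/40$ with probability at least $1/40$.

For each string $\omega\in\{0,1\}^S$, consider the deterministic algorithm that runs all $\ell$ requests using $\omega$ and also queries $G^\top v_i$ for each output. It makes at most $\ell\tau$ queries, so Lemma B.1 gives a matrix $H_\omega$. Apply Markov's inequality and a union bound. Except with probability $2^Se^{-(S+6)}<1/400$, every $\omega$ satisfies
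$$\frac1\ell\log\det(H_\omega^\top H_\omega)\le\log\big(3(g+\ell+\theta)\big)+2\tau\log\beta+\frac{S+6}{\theta\ell}. \tag{5}$$

The matrix $F^\top(I-P_Y)F$ is distributed as the Gram matrix of a $(g+\ell)\times\ell$ standard Gaussian matrix. By Property 1, except with probability $1/100$,
$$\sigma_{\min}(G)^2\ge\frac{c_0(g+1)^2}d,\qquad F^\top(I-P_Y)F\succeq\mu I,\quad\text{where }\mu=\frac{c_0(g+1)^2}{g+\ell}. \tag{6}$$

Since $1/400+1/100<1/40$, some realization satisfies (5), (6) and $|J|\ge\ell/40$. Fix it, and let $H=F+YZ$ correspond to the string actually stored. Then $H^\top v_i=0$ for all $i\le\ell$, and
$$H^\top H\succeq H^\top(I-P_Y)H=F^\top(I-P_Y)F\succeq\mu I .$$

Put $\Lambda=\ell^{-1}\log\det(H^\top H/\mu)$. The eigenvalues of $H^\top H/\mu$ have nonnegative logarithms with mean $\Lambda$. Hence at most $\ell/160$ of them exceed $e^{160\Lambda}$. Let $\Pi$ project onto the span of the other eigenvectors. Since $H=G\binom IZ$,
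$$\|Z\Pi\|\le\frac{\|H\Pi\|}{\sigma_{\min}(G)}\le\sqrt{\frac d{g+\ell}}\,e^{80\Lambda}\le\sqrt\lambda\,e^{80\Lambda}.$$

Moreover, $\sum_{i\in J}\|(I-\Pi)e_i\|^2\le\ell/160\le|J|/4$. Some good $i$ therefore has $\|\Pi e_i\|\ge\sqrt3/2$. For the corresponding multiple $v$ of $v_i$,
$$0=\Pi H^\top v=\Pi e_i+\Pi(F^\top v-e_i)+(Z\Pi)^\top Y^\top v .$$
It follows that $1/3\le\sqrt3/2-1/2\le\xi\sqrt\lambda\,e^{80\Lambda}$. Finally, (5) gives
$$\Lambda\le\log\frac3{c_0}+2\log\frac{g+\ell+\theta}{g+1}+2\tau\log\beta+\frac{S+6}{\theta\ell},$$
which proves (4). ∎

### B.4 Proof of Theorem 3.2

Say that a vector *isolates $i$ to accuracy $\xi$* if some scalar multiple $v$ of it satisfies $\|X^\top v-e_i\|\le\xi$.

**Unlearning yields isolation.** With $w_*=X\mathbf 1$, the inputs $w_o=X\mathbf 1$, $y=X^\top w_o$ and $x_i=Xe_i$ cost three queries. So $w_o-w$ is computed from the stored string with $\tau-1$ queries, where $\tau=T+4$.

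If $w$ is $\varepsilon$-forgetting, then $X^\top(w_o-w)=y-X^\top w$ shows that $w_o-w$ isolates $i$ to accuracy $\varepsilon$.

Suppose instead that $w$ is $\varepsilon$-accurate. Since $m_i^\top w_o=1$, equation (1) gives $w_o-w_g=m_i/\|m_i\|^2$. On the event in (2),
$$\big\|\,\|m_i\|^2X^\top(w_o-w)-e_i\big\|\le\|m_i\|^2\|X\|\,\varepsilon\|w_o\|\le R^2\sqrt n\,\varepsilon\le\sqrt\varepsilon .$$
Here we used $\|m_i\|\le1/\sigma_{\min}(X)$, $\|w_o\|\le\sqrt n\|X\|$ and $\varepsilon\le n^{-C}$. Thus each $i$ is isolated to accuracy $\sqrt\varepsilon$ with probability at least $0.09>1/20$.

**Such isolation requires $\tau\ge c\Psi(S)$.** If $\tau>n/8$, there is nothing to prove. Otherwise apply Lemma B.2 with $G=X$, $\xi=\sqrt\varepsilon$, and
$$\ell=\Big\lfloor\frac n{8\tau}\Big\rfloor\ge\frac n{16\tau},\qquad\theta=\min\big\{\lceil\sqrt{S+1}\rceil,\lfloor n/8\rfloor\big\}.$$
Then $(g+\ell+\theta)/(g+1)\le\lambda\le n$, and
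$$\log\beta\le4\log\frac dn+\frac{32\sqrt{S+1}}n,\qquad\frac{S+1}{\theta\ell}\le16\tau\Big(\frac{\sqrt{S+1}}n+\frac{16(S+1)}{n^2}\Big).$$
Inequality (4) becomes $\log(1/\varepsilon)\le C'\log n+C'\tau\rho(S)$ for an absolute constant $C'$. If $\varepsilon\le n^{-2C'}$, this gives $\tau\ge\log(1/\varepsilon)/(2C'\rho(S))$. ∎

### B.5 Proof of Theorem 3.4

As in Appendix B.4, take $w_*=X\mathbf 1$ and $\tau=T+4$. The scheme then isolates each $i$ to accuracy $\varepsilon$ with $\tau-1$ queries and probability at least $1/10$, on every $X$ satisfying Assumption 3.3. We show that any procedure with this property has $\tau\ge c\min\{n,M\log(1/\varepsilon)\}$. Extend it arbitrarily to other matrices, with the same budgets, and assume $\tau\le n/8$.

**The hard data.** Define the absolute constants
$$\delta_0=e^{-4C_1},\qquad C_2=\frac3{\delta_0\sqrt{c_0}},$$
and choose
$$g=\Big\lceil\frac{12C_2n}M\Big\rceil,\qquad\theta=\lceil\sqrt{S+1}\rceil,\qquad\ell=\min\Big\{g,\Big\lfloor\frac n{8\tau}\Big\rfloor\Big\}.$$
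We have $M\le n$, and the hypotheses let us assume that $M$ exceeds any fixed constant. Hence $\theta\le g\le24C_2n/M\le n/8$.

In this proof, let $d=n+g$ and $\lambda=d/(g+1)$. Draw a standard Gaussian $G=[F,Y]\in\mathbb R^{d\times n}$, put $\delta=\delta_0/\sqrt\lambda$, and set
$$X=\frac{C_2\sqrt d}{g+1}\,[\delta F,\ Y],$$
padded with zero rows to have $2n$ rows. A query to $X$ costs one query to $G$.

**Conditioning.** With probability at least $0.98$, both (6) and $\|G\|\le6\sqrt d$ hold. By block inversion, the first $\ell$ rows of the pseudoinverse $G^+$ have Gram matrix $(F^\top(I-P_Y)F)^{-1}$. The pseudoinverse of $[\delta F,Y]$ is obtained by dividing these rows by $\delta$. Since $\ell\le g$,
$$\|[\delta F,Y]^+\|\le\frac1{\delta\sqrt\mu}+\|G^+\|\le\Big(\frac{\sqrt2}{\delta_0}+1\Big)\frac{\sqrt d}{\sqrt{c_0}(g+1)}\le\frac{C_2\sqrt d}{g+1}.$$
The singular values of $X$ therefore lie in $[1,6C_2\lambda]$. Since $6C_2\lambda\le12C_2n/g\le M\le\sqrt\kappa$, Assumption 3.3 holds.

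**Applying Lemma B.2.** Let $i\le\ell$, and suppose a vector isolates $i$ to accuracy $\varepsilon$ for $X$. A suitable multiple $v$ then satisfies
$$\|F^\top v-e_i\|\le\varepsilon\le\tfrac12,\qquad\|Y^\top v\|\le\delta\varepsilon .$$
So each $i\le\ell$ is good for $\xi=\delta\varepsilon$ with probability at least $0.098$. Our choices also give
$$\frac{g+\ell+\theta}{g+1}\le3,\qquad\log\beta\le\frac{20g}n,\qquad\frac{S+1}{\theta\ell}\le\frac g\ell\le1+\frac{16\tau g}n .$$
Inequality (4) now reads
$$4C_1+\log(1/\varepsilon)\le C_1\big(4+36\tau g/n\big).$$
Therefore $\tau\ge n\log(1/\varepsilon)/(36C_1g)\ge cM\log(1/\varepsilon)$. ∎

### B.6 Proof of Theorem 4.1

Reading all samples takes $n$ queries and gives $w_g$ exactly. It remains to attain the second term of $\Psi$. If $\|v-m_i\|\le\varepsilon\|m_i\|$, then
$$\|P_v-P_{m_i}\|=\sin\angle(v,m_i)\le\varepsilon .$$
By (1), the output is then $\varepsilon$-accurate for every $w_*$.

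The number $k$ of anchors will depend only on $n,d,S$. With probability at least $0.98$, both parts of Property 1 hold for $X$ and the first part holds for $X_A$. We work on this event. The singular-value ratios are then at most $R$ for $X$ and $R_A=Cd/(g+k+1)$ for $X_A$.

**Without memory.** If $d\le10^4n$, apply Property 3 to all samples. It uses $O(\lambda\log(1/\varepsilon))$ queries, and $\lambda\le C/\rho(0)$.

If $d>10^4n$, then $\|I-X^\top X/d\|\le11\sqrt{n/d}\le(n/d)^{1/8}$. Gradient descent with step size $1/d$ contracts the error by this factor at each step.

In both cases, $O(1+\log(1/\varepsilon)/\rho(0))$ queries suffice. The singular values of $X_r$ obey the same bounds, so this is also an upper bound on the cost of retraining.

**The stored matrix.** Rescale $X$ by a known factor so that its singular values lie in $[1,R]$. This does not change $P_{m_i}$. The matrix $(Q^\top Q)^{-1}$ is a principal submatrix of $(X^\top X)^{-1}$, so its norm is at most one.

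Let $0<\eta<1/2$. By volume comparison, the unit spectral ball of symmetric $k\times k$ matrices has an $(\eta/R^2)$-net of size at most $(3R^2/\eta)^{k^2}$. Using
$$\big\lceil k^2\log_2(3R^2/\eta)\big\rceil\ \text{bits}, \tag{7}$$
we can therefore store $W$ with $\|W\|\le1$ and $\|W-(Q^\top Q)^{-1}\|\le\eta/R^2$.

**One round contracts the error by $2\eta$.** Run both fine-tuning steps with $\delta=\eta/(3R^2)$. The error always lies in the span of $X$. Let $h_0$ be the error at the start of the round, and let $h_1,h_2,h_3$ be the errors after the three steps. Write $P=P_{X_A}$.

Property 3 gives $\|h_1\|\le\|h_0\|$ and $\|Ph_1\|\le\delta\|h_0\|$. The second step gives $h_2=h_1-X_BWX_B^\top h_1$, so $\|h_2\|\le2R^2\|h_0\|$. Since $(I-P)h_1$ lies in the span of $Q$,
$$(I-P)h_2=Q\big((Q^\top Q)^{-1}-W\big)Q^\top h_1-QWX_B^\top Ph_1 .$$
As $\|Q\|,\|X_B\|\le R$, this has norm at most $(\eta+R^2\delta)\|h_0\|$. The third step preserves this component and shrinks the other by $\delta$. Thus
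$$\|h_3\|\le(\eta+3R^2\delta)\|h_0\|=2\eta\|h_0\|.$$
A round costs $O(R_A\log(R/\eta))$ queries. If $k=n$, there is no fine-tuning and it costs two.

**Choice of parameters.** Let $s=S/(C_3L)$ for a sufficiently large absolute constant $C_3$. Note that $\log R=\Theta(L)$.

1. Suppose that $s<1$, or that $s\le n^2$ and $d>10^4n$. Then $\rho(s)\le3\rho(0)$, and we use no memory.
2. Suppose that $1\le s\le n^2$ and $d\le10^4n$. Take $k=\lfloor\sqrt s\rfloor$ and $\eta=1/(2R)$. The storage (7) is at most $S$. We need $\lceil\log(1/\varepsilon)/\log R\rceil$ rounds. Since $R\le Cn$ and $\varepsilon\le1/n$, they cost
$$O\Big(\frac{d\log(R/\varepsilon)}{g+k+1}\Big)=O\Big(\frac{\log(1/\varepsilon)}{\rho(s)}\Big).$$
3. Suppose that $s>n^2$. Take $k=n$ and $\eta=2^{-1-s/n^2}$. Again (7) is at most $S$, and $O(1+n^2\log(1/\varepsilon)/s)$ queries suffice. Since $\rho(s)\le\log(d/n)+3s/n^2$, the better of this method and the memoryless one costs $O(1+\log(1/\varepsilon)/\rho(s))$.

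Finally, $\rho(s)\ge\rho(S/L)/C_3$, which gives the stated bound. ∎

### B.7 Proofs of Corollaries 5.1 and 5.2

**Corollary 5.1.** For a dataset and a request $i$, let
$$\mathcal E=\{w:\ \|X_r^\top w-y_r\|\le\varepsilon,\ \ |x_i^\top w-y_i|\ge1\}.$$
The sign $y_i$ is independent of $x_i$ and of the retrained model. Hence the retrained model lies in $\mathcal E$ with probability at least $1/2-0.01$. Averaging the certification inequality over datasets gives $\Pr[w\in\mathcal E]\ge0.48/e$.

Let $w_{\mathcal A}$ be the model in the stored state. With probability at least $0.48/e-0.01>1/10$, we have both $w\in\mathcal E$ and $\|X^\top w_{\mathcal A}-y\|\le\varepsilon$. On this event,
$$X^\top(w-w_{\mathcal A})=ae_i+z,\qquad|a|\ge1,\quad\|z\|\le2\varepsilon .$$
So $w-w_{\mathcal A}$ isolates $i$ to accuracy $2\varepsilon\le\sqrt\varepsilon$. The labels are independent of $X$ and count as shared randomness, and $x_i$ costs one query. The second part of Appendix B.4 now gives the claim. ∎

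**Corollary 5.2.** Given $X$ satisfying Assumption 3.3, run the solver on $K=X^\top X$ and $b=e_i$, and output $Xu$. This isolates $i$ to accuracy $\varepsilon$ with $2T+1$ queries. Apply Appendix B.5 with $\tau=2T+2$. ∎
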